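\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\numberwithin{equation}{section}
\def\RR{{\mathbb{R}}}

\title[Holes in the sphere and the No Show Paradox]{Holes in the sphere and the No Show Paradox}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ch\`eze proved that continuous aggregation rules on the sphere $S^n$ cannot avoid the No Show Paradox, and noted that his proof fails once a point is removed. Keeping the spherical distance, we study how much must be removed for the paradox to disappear. A point, or a closed set of dimension at most $n-2$, is never enough, while some closed sets of dimension $n-1$ are. On a semialgebraic domain which is the closure of its interior, the paradox is unavoidable if and only if the domain is symmetric about the origin. If unanimity is required, a closed arc of the circle avoids the paradox if and only if it is shorter than two thirds of the circle.
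\end{abstract}

\maketitle

\section*{Introduction}

This note asks on which parts of the sphere a continuous aggregation rule can give every player a reason to vote.

A No Show Paradox occurs when a player gains nothing, or loses, by taking part in a decision. For finitely many alternatives, a strict loss was described by \cite{FishburnBrams}, and \cite{Moulin88} showed that Condorcet rules cannot avoid such a loss when there are four or more alternatives and enough voters. \cite{Cheze} brought the question into the topological framework of \cite{Chichilnisky80}. His Participation Condition asks that a new player bring the outcome strictly closer to his or her preference, unless the two already coincide. He proved that no family of continuous rules on $S^n$ satisfies it, without assuming anonymity or unanimity. The proof uses the homology group $H_n(S^n)$, and his paper ends by observing that this group vanishes when one point is deleted. It leaves open whether the paradox vanishes too.

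For the classical axioms, the effect of restricting the domain is well understood. \cite{ChichilniskyHeal} proved that a connected parafinite CW complex carries continuous, anonymous and unanimous rules for every number of players exactly when it is contractible; see also \cite{Weinberger} and \cite{Crespo}. Thus deleting one point of the sphere removes Chichilnisky's impossibility. Incentives on the whole sphere have been studied through manipulation by \cite{Chichilnisky83}, \cite{Chatterjee} and \cite{ChenWang}, with a fixed set of players. We know of no earlier study of the Participation Condition on proper subsets of the sphere.

We keep Ch\`eze's condition and his distance, and restrict preferences and outcomes to a subset $X$ of $S^n$. Contractibility then turns out to be neither sufficient nor necessary.

First, suppose that $X$ is semialgebraic and is the closure of its interior. We prove that the paradox is unavoidable if and only if $X=-X$ (Theorem~\ref{thm:sym}). For example, a band between two parallels has the paradox when it is centred on the equator, and loses it after an arbitrarily small shift. Deleting an arbitrarily small open cap also removes the paradox.

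Second, we prove that Ch\`eze's theorem survives the deletion of a point, or of any closed set of dimension at most $n-2$. The dimension is optimal: we construct a closed set of dimension $n-1$ whose deletion removes the paradox (Theorem~\ref{thm:small}).

Our rule for the sphere minus a small cap has all its outcomes in the opposite cap. We show that this is forced, up to a factor $5$ in the radius (Proposition~\ref{prop:range}). Unanimous rules therefore need a large hole. They do not exist on closed caps of radius at least $2\pi/3$, and on the circle this bound is exact (Theorem~\ref{thm:unan}).

The proofs use no homology. We add players whose preferences depend on a guess $z$ of the outcome, and choose these preferences so that the guess is always wrong. This contradicts Brouwer's theorem.

Section 1 contains the definitions and three lemmas. Section 2 treats symmetric domains, Section 3 small holes, and Section 4 unanimous rules. The standard facts $(P_1)$--$(P_4)$ that we use are stated in an appendix.

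\section{The Participation Condition on a domain}

Let $n\geq 1$. The distance on $S^n\subset\RR^{n+1}$ is $d(x,y)=\arccos(x\cdot y)$, so $d(x,-y)=\pi-d(x,y)$. We write $C(e,\rho)$ and $\overline C(e,\rho)$ for the open and closed caps with centre $e$ and radius $\rho$, and $B$ for the closed unit ball of $\RR^{n+1}$.

A \emph{domain} is a nonempty subset $X$ of $S^n$, with the distance $d$ of the whole sphere. A \emph{profile} is an element of $X^k$ with $k\geq2$. A \emph{rule} on $X$ is a family of continuous maps $f^{(k)}:X^k\to X$, $k\geq 2$. We omit the exponent and call $f(P)$ the \emph{outcome} of $P$. The rule is \emph{anonymous} if $f(P)$ does not depend on the order of the players, and \emph{unanimous} if $f(x,\ldots,x)=x$ for all $x\in X$.

\begin{Def}[\citealp{Cheze}]
A rule $f$ satisfies the \emph{Participation Condition} if, whenever $Q$ is obtained from a profile $P$ by inserting a player with preference $x$ at any place, we have
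$$d\big(f(Q),x\big)\leq d\big(f(P),x\big),$$
with strict inequality if $f(P)\neq x$. We then call $f$ \emph{participatory}.
\end{Def}

The No Show Paradox is \emph{unavoidable} on $X$ if $X$ has no participatory rule. In the next three lemmas $f$ is a participatory rule on $X$. The first is the observation on which Ch\`eze's proof rests.

\begin{Lem}\label{lem:anti}
If a profile $Q$ has at least three players and one of them has preference $x$, then $f(Q)\neq-x$.
\end{Lem}

\begin{proof}
Let $P$ be $Q$ without this player. If $f(P)=x$, then $f(Q)=x$. Otherwise $d(f(Q),x)<d(f(P),x)\leq\pi$.
\end{proof}

The second lemma controls the effect of a group of new players by the length of a path through their preferences.

\begin{Lem}\label{lem:chain}
Let $Q$ be obtained from a profile $P$ by inserting $m\geq1$ players at any places. Let $y_1,\ldots,y_m$ be their preferences, listed in any order. For every $q\in S^n$,
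\begin{equation}\label{eq:chain}
d\big(f(Q),q\big)\leq d\big(f(P),y_1\big)+\sum_{j=2}^m d(y_{j-1},y_j)+d(y_m,q).
\end{equation}
In particular,
\begin{equation}\label{eq:near}
d\big(f(Q),q\big)\leq d\big(f(P),q\big)+2\sum_{j=1}^m d(y_j,q).
\end{equation}
\end{Lem}

\begin{proof}
Insert the players in the listed order, each at the proper place. This gives profiles $P=P_0,P_1,\ldots,P_m=Q$. We have $d(f(P_1),y_1)\leq d(f(P),y_1)$, and for $j\geq2$,
$$d\big(f(P_j),y_j\big)\leq d\big(f(P_{j-1}),y_j\big)\leq d\big(f(P_{j-1}),y_{j-1}\big)+d(y_{j-1},y_j).$$
Adding these inequalities and using $d(f(Q),q)\leq d(f(Q),y_m)+d(y_m,q)$ gives \eqref{eq:chain}. For \eqref{eq:near}, bound each term by the triangle inequality through $q$.
\end{proof}

\begin{Lem}\label{lem:fix}
Let $P$ be a profile and let $\xi_1,\ldots,\xi_m:B\to X$ be continuous, with $m\geq1$. There is $z\in X$ such that
$$f\big(P,\xi_1(z),\ldots,\xi_m(z)\big)=z\qquad\text{and}\qquad \xi_j(z)\neq-z\ \text{ for all } j.$$
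\end{Lem}

\begin{proof}
The map $z\mapsto f(P,\xi_1(z),\ldots,\xi_m(z))$ sends $B$ continuously into $X\subset B$. It has a fixed point by $(P_1)$, and Lemma~\ref{lem:anti} gives the second assertion.
\end{proof}

When a point $e\in S^n$ has been chosen, we use orthonormal coordinates $x=(x_0,x')\in\RR\times\RR^n$ in which $e=(1,0)$. For $w\in\RR^n$ with $|w|\leq1$ we set
$$h(w)=\sqrt{1-|w|^2},\qquad L(w)=\big(h(w),w\big).$$
Thus $L$ parametrizes the closed hemisphere centred at $e$.

\section{Symmetric domains}

In this section we characterize, among well-behaved domains, those on which the paradox is unavoidable.

\begin{Def}
A domain is \emph{tame} if it is a union of open simplices, of any dimensions, of a finite triangulation of $S^n$. It is \emph{regular} if it is the closure of its interior or the interior of its closure, both taken in $S^n$.
\end{Def}

Semialgebraic domains are tame by $(P_3)$.

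\begin{Thm}\label{thm:sym}
For a tame regular domain $X\subset S^n$, the following are equivalent:
\begin{enumerate}
\item $X$ has a participatory rule;
\item $X$ has an anonymous participatory rule;
\item $X\neq-X$.
\end{enumerate}
\end{Thm}

The bands $\{x\in S^n:\alpha\leq x_0\leq\beta\}$ with $-1<\alpha<\beta<1$ are all homeomorphic, and the theorem says that the paradox is unavoidable exactly when $\alpha=-\beta$. So the topology of the domain does not decide the question.

We begin with the construction. It averages projected preferences together with one fixed fictitious player, a device borrowed from \cite{Moulin80}.

\begin{Prop}\label{prop:rule}
Let $0<\rho<\pi/2$. If $X$ contains $C(e,\rho)$ and is disjoint from $C(-e,\rho)$, then $X$ has an anonymous participatory rule with all outcomes in $C(e,\rho)$.
\end{Prop}

\begin{proof}
Put $a=\sin\rho$ and define a continuous map $v:X\to\RR^n$ by
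$$v(x)=\begin{cases}x'&\text{if } d(x,e)\leq\rho,\\ a\,x'/|x'|&\text{if } \rho\leq d(x,e)\leq\pi-\rho.\end{cases}$$
For $P=(x^1,\ldots,x^k)$ set
$$y(P)=\frac1{k+1}\sum_{i=1}^k v(x^i),\qquad f(P)=L\big(y(P)\big).$$
As $|y(P)|<a$, this is an anonymous rule with outcomes in $C(e,\rho)$.

Let $Q$ be $P$ with a new player $x$, and write $y=y(P)$ and $v=v(x)$. Then $y(Q)=y+(v-y)/(k+2)$. The player prefers larger values of
$$U(w)=x\cdot L(w)=x_0h(w)+x'\cdot w.$$

Suppose that $d(x,e)\leq\rho$. Then $x_0\geq0$, so $U$ is concave, and its unique maximum is at $w=x'=v$. If $y=v$, then $f(Q)=f(P)=x$. If $y\neq v$, concavity gives $U(y(Q))>U(y)$.

Suppose that $\rho<d(x,e)\leq\pi-\rho$. Then $|v|=a$, $|x'|\geq a$ and $|x_0|\leq\cos\rho$. For $|w|<a$ we have
$$\nabla U(w)\cdot(v-w)=\frac{|x'|}{a}\;v\cdot(v-w)-\frac{x_0}{h(w)}\;w\cdot(v-w).$$
Here $|x'|/a\geq1>|x_0|/h(w)$. Both $(v-w)\cdot(v-w)$ and $(v+w)\cdot(v-w)$ are positive, so $v\cdot(v-w)>|w\cdot(v-w)|$. The derivative above is therefore positive. Hence $U$ increases strictly along the segment from $y$ to $y(Q)$.
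\end{proof}

For the converse we assign one player to each simplex.

\begin{Prop}\label{prop:sym}
A tame domain with $X=-X$ has no participatory rule.
\end{Prop}

\begin{proof}
Suppose that $f$ is such a rule, and fix a profile $P$. Let $\sigma_1,\ldots,\sigma_m$ be the open simplices whose union is $X$. By $(P_2)$ there is a retraction $\tau_j:B\to\overline\sigma_j$. In the affine structure of the simplex $\overline\sigma_j$, with barycentre $b_j$, put $H_j(x,t)=(1-t)x+tb_j$. This point belongs to $\sigma_j$ for $0<t\leq1$. Let $\lambda_j(z)$ be the minimum of $1$ and the Euclidean distance from $-z$ to $\overline\sigma_j$. Define a continuous map on $[0,1]\times B$ by
$$\xi_j(\varepsilon,z)=H_j\big(\tau_j(-z),\,\max(\varepsilon,\lambda_j(z))\big).$$
It takes values in $\sigma_j$ when $\varepsilon>0$. Moreover $\xi_j(0,z)=-z$ if $-z\in\overline\sigma_j$, and $\xi_j(0,z)\in\sigma_j$ otherwise.

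By Lemma~\ref{lem:fix} and the compactness of $S^n$, there are positive numbers $\varepsilon_l\to0$ and points $z_l\to z\in S^n$ such that
$$f\big(P,\xi_1(\varepsilon_l,z_l),\ldots,\xi_m(\varepsilon_l,z_l)\big)=z_l.$$
Let $J=\{j:-z\in\overline\sigma_j\setminus\sigma_j\}$, and let $Q_l$ be the profile above without the added players whose index is in $J$. For $j\notin J$ the limit $\xi_j(0,z)$ is in $\sigma_j$. So $Q_l$ converges to a profile $Q$ in $X$. For $j\in J$ we have $\xi_j(\varepsilon_l,z_l)\to-z$. Inequality \eqref{eq:near}, which is trivial if $J$ is empty, gives
$$d(z_l,-z)\leq d\big(f(Q_l),-z\big)+2\sum_{j\in J}d\big(\xi_j(\varepsilon_l,z_l),-z\big).$$
In the limit we obtain $\pi\leq d(f(Q),-z)$, that is, $f(Q)=z$.

It follows that $z\in X$, and by symmetry $-z\in\sigma_j$ for some $j$. This index is not in $J$, so $Q$ consists of $P$ and further players, one of whom has preference $\xi_j(0,z)=-z$. This contradicts Lemma~\ref{lem:anti}.
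\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Clearly (2) implies (1), and (1) implies (3) by Proposition~\ref{prop:sym}.

Assume (3), and suppose that $\operatorname{int}X\subset-\overline X$. If $X$ is the closure of its interior, taking closures gives $X\subset-X$. If $X$ is the interior of its closure, taking interiors gives the same inclusion. In both cases $X=-X$, which is excluded. So there is $e\in\operatorname{int}X$ with $-e\notin\overline X$, and Proposition~\ref{prop:rule} applies for small $\rho$.
\end{proof}

\section{Small holes}

We now delete closed sets with empty interior. The resulting domains are not regular, unless nothing is deleted, and they need not be tame. Dimension means topological dimension, with $\dim\emptyset=-1$.

\begin{Thm}\label{thm:small}
\leavevmode
\begin{enumerate}
\item If $K\subset S^n$ is a point, or a closed set with $\dim K\leq n-2$, then $S^n\setminus K$ has no participatory rule.
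\item There is a closed set $K\subset S^n$ with $\dim K=n-1$ such that $S^n\setminus K$ has an anonymous participatory rule. For $n\geq2$, the $(n-1)$-dimensional Hausdorff measure of $K$ can be made arbitrarily small.
\end{enumerate}
\end{Thm}

By $(P_4)$, part (1) covers every closed set of $(n-1)$-dimensional Hausdorff measure zero. For $n\geq2$ the theorem is thus sharp in measure as well as in dimension. The case $K=\emptyset$ is Ch\`eze's theorem.

The case of a point follows from a quantitative statement. It also shows that the small range of the rule in Proposition~\ref{prop:rule} cannot be avoided.

\begin{Prop}\label{prop:range}
Let $0<\rho<\pi/2$, and suppose that $X$ contains $S^n\setminus C(-e,\rho)$. Then every outcome of every participatory rule on $X$ lies in $C(e,5\rho)$.
\end{Prop}

\begin{proof}
Put $D=S^n\setminus C(-e,\rho)$ and $A=\overline C(-e,\rho)$. A hyperplane through $e$ and $-e$ cuts $D$ into two closed halves $D^+$ and $D^-$. The set $D^\pm\cap A$ is half of the boundary of $A$, so it is a closed ball of dimension $n-1$. By $(P_2)$ there is a retraction of $A$ onto it. Combine this retraction with the identity on $D^\pm$. As $D$ is homeomorphic to a closed ball, $(P_2)$ extends the resulting map to $\tau_\pm:B\to D$.

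Let $P$ be any profile, and apply Lemma~\ref{lem:fix} to $\xi_\pm(z)=\tau_\pm(-z)$. The point $z$ obtained satisfies $-z\notin D^+\cup D^-$. Hence $d(z,e)<\rho$, and both points $\xi_\pm(z)$ are at distance $\rho$ from $-e$. By \eqref{eq:near},
$$\pi-\rho<d(z,-e)\leq d\big(f(P),-e\big)+4\rho,$$
which gives $d(f(P),e)<5\rho$.
\end{proof}

For a general set $K$, we first need an outcome whose antipode is in the domain. The next lemma provides one.

\begin{Lem}\label{lem:open}
If an outcome $e=f(P)$ of a participatory rule is an interior point of $X$, then every point close enough to $e$ is an outcome.
\end{Lem}

\begin{proof}
Choose $0<s<\pi/4$ with $\overline C(e,s)\subset X$, and let $|w|\leq\sin s$. The outcome $f(P,L(w))$ is within $s$ of $L(w)$, hence within $2s$ of $e$. So it equals $L(g(w))$ for a continuous map $g$. If $|w|=\sin s$, the Participation Condition gives
$$h\big(g(w)\big)\cos s+w\cdot g(w)=L(w)\cdot L\big(g(w)\big)>L(w)\cdot e=\cos s.$$
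Thus $w\cdot g(w)>0$ on this sphere. By compactness, $w\cdot(g(w)-y)>0$ there for all small $y\in\RR^n$. By $(P_1)$, the map $g$ takes every such value $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}\,(1)]
Suppose that $f$ is a participatory rule on $X=S^n\setminus K$. If $K=\{-e\}$, Proposition~\ref{prop:range} applies for every $\rho$, so every outcome equals $e$. A constant rule is not participatory, and this settles the case of a point.

Now let $\dim K\leq n-2$. The set $-K$ has empty interior by $(P_4)$, and $X$ is open. Lemma~\ref{lem:open} therefore gives an outcome $p=f(P)$ with $-p\in X$. Choose $0<r<1$ with $\overline C(-p,3r)\subset X$, and put
$$m=13^{n+1},\qquad \eta=r/m,\qquad \Lambda=\overline C(p,2r).$$
We will add $m$ players. If the guess $z$ is in $\Lambda$, one of them will have preference $-z$. If it is not, all of them will be close to the shortest arc from $p$ to $-z$.

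\emph{Step 1: a covering of $\Lambda$.} For $z\neq p$, let $G_z$ be the shortest arc from $p$ to $-z$. It has length $\pi-d(p,z)$ and depends continuously on $z$. Let $G_p$ be any half great circle from $p$ to $-p$. By uniform continuity on $\{z:d(z,p)\geq r\}$, we can choose $0<\delta<\eta/4$ such that, for $z,c\in S^n$,
\begin{equation}\label{eq:arcs}
z\notin\Lambda\ \text{ and }\ |z-c|\leq3\delta\quad\Longrightarrow\quad G_c\text{ lies within }\eta/2\text{ of }G_z.
\end{equation}

Let $N$ be a maximal subset of $\Lambda$ with mutual Euclidean distances at least $\delta$. Each point of $\Lambda$ is at Euclidean distance less than $\delta$ from a point of $N$. Comparing volumes of balls of radii $\delta/2$ and $13\delta/2$ in $\RR^{n+1}$, we see that each point of $N$ has at most $m-1$ others within $6\delta$. Colouring the points one at a time, we partition $N$ into classes $N_1,\ldots,N_m$, possibly empty, in which distinct points are more than $6\delta$ apart.

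\emph{Step 2: the new players.} For $c\in N$, let $T_c$ be the open $\eta/2$-neighbourhood of $G_c$ in $S^n$. It is connected. By $(P_4)$ the open set $T_c\setminus K$ is connected too, so it contains a path $\gamma_c:[0,1]\to T_c\setminus K$ from $-c$ to $p$.

Write $\nu(w)=w/|w|$. For $z\in B$ and $c\in N_j$ with $t=|z-c|/\delta\leq3$, set
$$\xi_j(z)=\begin{cases}-\nu(z)&\text{if }0\leq t\leq1,\\ -\nu\big(c+(2-t)(z-c)\big)&\text{if }1\leq t\leq2,\\ \gamma_c(t-2)&\text{if }2\leq t\leq3.\end{cases}$$
For all other $z\in B$ set $\xi_j(z)=p$. The closed balls of radius $3\delta$ around the points of $N_j$ are disjoint, and the formulas agree at $t=1,2,3$. So $\xi_j$ is well defined and continuous.

In the first two lines the argument of $\nu$ is within $\delta$ of $c$. The value of $\xi_j$ is then at spherical distance at most $\arcsin\delta\leq2\delta<\eta/2$ from $-c$, so it lies in $T_c\cap\overline C(-p,3r)$. In all three lines we therefore have $\xi_j(z)\in T_c\setminus K$. In particular $\xi_j$ takes values in $X$.

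\emph{Step 3: the contradiction.} Let $z\in X$ be given by Lemma~\ref{lem:fix} for $P$ and $\xi_1,\ldots,\xi_m$. If $z\in\Lambda$, then $|z-c|<\delta$ for some $j$ and some $c\in N_j$. This gives $\xi_j(z)=-z$, which the lemma excludes. Hence $z\notin\Lambda$, that is, $d(p,z)>2r$.

Each $\xi_j(z)$ equals $p$ or belongs to a set $T_c$ with $|z-c|\leq3\delta$. By \eqref{eq:arcs} it is within $\eta$ of some point $g_j\in G_z$. List the new players in the order in which the points $g_j$ appear along $G_z$, starting from $p$. Inequality \eqref{eq:chain} with $q=-z$ gives
$$\pi=d(z,-z)\leq\operatorname{length}(G_z)+2m\eta=\pi-d(p,z)+2r<\pi,$$
a contradiction.
\end{proof}

For the second part we prepare a sequence of caps, and use the first one that no player opposes.

\begin{proof}[Proof of Theorem~\ref{thm:small}\,(2)]
Fix $e\in S^n$ and $0<\theta\leq1/8$. On a half great circle starting at $e$, take the points $e_l$ with $d(e,e_l)=4^{-l}$, $l\geq1$. Put $\rho_l=\theta\,4^{-l}$ and $C_l=C(e_l,\rho_l)$. For $l'>l$ we have $d(e_l,e_{l'})\geq\frac34\,4^{-l}>3\rho_l+\rho_{l'}$. Hence
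\begin{equation}\label{eq:sep}
\text{the distance between $\overline{C_l}$ and $\overline{C_{l'}}$ is greater than $2\rho_l$.}
\end{equation}
All these caps lie in the open hemisphere centred at $e$. Let
$$K=\{-e\}\cup\bigcup_{l\geq1}\partial(-C_l),\qquad X=S^n\setminus K.$$
The set $K$ is closed, and it has dimension $n-1$ by $(P_4)$. For $n\geq2$ its $(n-1)$-dimensional measure is at most a constant times $\sum_l\rho_l^{n-1}$, which tends to $0$ with $\theta$.

Proposition~\ref{prop:rule} gives an anonymous participatory rule $f_l$ on $S^n\setminus(-C_l)$ with outcomes in $C_l\subset X$. For a profile $P\in X^k$, let $l(P)$ be the least $l$ such that no player of $P$ is in $-C_l$. Define
$$f(P)=f_{l(P)}(P).$$
We have $l(P)\leq k+1$, and each $-C_l$ is both open and closed in $X$. So $l(P)$ is locally constant on $X^k$, and $f$ is continuous. It is also anonymous.

Let $Q$ be $P$ with a new player $x$, and put $l=l(P)$. If $x\notin-C_l$, then $l(Q)=l$, and the required inequality is that of $f_l$. If $x\in-C_l$, then $l(Q)>l$. Both $-x$ and $f(P)$ are in $C_l$, so \eqref{eq:sep} gives
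$$d\big(f(P),-x\big)<2\rho_l<d\big(f(Q),-x\big).$$
Thus $f(Q)$ is strictly closer to $x$ than $f(P)$ is.
\end{proof}

The same rule works on $\bigcup_l\big(C_l\cup(-C_l)\big)$, which is symmetric and is the interior of its closure. So tameness cannot be dropped from Theorem~\ref{thm:sym}. Regularity cannot be dropped either, since the punctured sphere is tame, is not symmetric, and has no participatory rule.

The domain in part (2) is disconnected. We do not know whether a connected dense open subset of $S^n$ can have a participatory rule when $n\geq2$.

\section{Unanimous rules}

By Proposition~\ref{prop:rule}, every closed cap of radius $R<\pi$ has a participatory rule. In this section we ask that the rule also be unanimous.

\begin{Thm}\label{thm:unan}
Let $X=\overline C(e,R)\subset S^n$ with $0<R<\pi$.
\begin{enumerate}
\item If $R\geq2\pi/3$, then $X$ has no unanimous participatory rule.
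\item If $R\leq\pi/2$, or if $n=1$ and $R<2\pi/3$, then $X$ has an anonymous and unanimous participatory rule.
\end{enumerate}
\end{Thm}

On the circle this is a complete answer for closed arcs. For $n\geq2$ the radii strictly between $\pi/2$ and $2\pi/3$ remain open.

\begin{proof}[Proof of Theorem~\ref{thm:unan}\,(1)]
Suppose that $f$ is such a rule. Put $\rho=\pi-R$, so that $2\rho\leq R$. For $u\in S^{n-1}$ let $b(u)=(\cos R,u\sin R)$. Any two of these points are at distance at most $2\rho$. Set
$$F(u,w)=f\big(b(u),b(u),b(w),b(w)\big).$$
The first two players alone obtain $b(u)$. Adding the other two gives $d(F(u,w),b(w))<2\rho$: the first insertion is strict if $u\neq w$, and the distance is $0$ if $u=w$. In the same way, $d(F(u,w),b(u))<2\rho$.

For $0\leq t\leq R$, the distance from $b(u)$ to $(\cos t,-u\sin t)$ is
$$\min(R+t,\,2\pi-R-t)\geq2\rho.$$
So $F(u,w)$ is not of this form, and likewise with $w$ in place of $u$. The component $F(u,w)'$ is therefore nonzero, and its direction defines a continuous map
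$$\phi:S^{n-1}\times S^{n-1}\to S^{n-1}\qquad\text{with}\qquad\phi(u,w)\notin\{-u,-w\}.$$

By $(P_2)$ there are retractions $\tau_+$ and $\tau_-$ of the closed unit ball of $\RR^n$ onto two opposite closed hemispheres of $S^{n-1}$. By $(P_1)$ the map $z\mapsto\phi(\tau_+(-z),\tau_-(-z))$ has a fixed point $z$, which lies in $S^{n-1}$. One of the two arguments of $\phi$ then equals $-z$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unan}\,(2)]
If $R\leq\pi/2$, let $f(P)=L(y)$, where $y$ is the mean of the components $x'$ of the players. This is an anonymous and unanimous rule on $X$. Every player has $x_0\geq0$, so the concavity argument in Proposition~\ref{prop:rule} shows that it is participatory.

Now let $n=1$ and $R<2\pi/3$. Identify $X$ with $[-R,R]$, so that $d(s,t)=\min(|s-t|,2\pi-|s-t|)$. Choose $0<\theta<1$ such that
\begin{equation}\label{eq:theta}
\frac{2R}{2-\theta}<2\pi-2R.
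\end{equation}
For a list of nonnegative numbers, sorted as $a_1\geq\cdots\geq a_k$, put $\Phi(a)=\sum_i\theta^{i-1}a_i$. This is an ordered weighted sum as in \cite{Yager}. It is the maximum of the same expression over all orderings of the list, so it is continuous and strictly increasing in each entry. Appending a zero does not change it, and
$$\max a\leq\Phi(a)\leq\frac{\max a}{1-\theta}.$$

For $P=(x^1,\ldots,x^k)$, and with $s^+=\max(s,0)$, define
$$E_P(t)=\Phi\big((x^i-t)^+_{\,1\leq i\leq k}\big)-\Phi\big((t-x^i)^+_{\,1\leq i\leq k}\big).$$
This function is continuous and strictly decreasing in $t$, and $E_P(\min P)\geq0\geq E_P(\max P)$. Let $f(P)$ be its unique zero. The map $f$ is anonymous and unanimous. It is continuous because it has a closed graph and values in a compact interval.

Let $Q$ be $P$ with a new player $x$, and put $t=f(P)$ and $t'=f(Q)$. If $x=t$, then $E_Q(t)=0$, so $t'=t$. Otherwise we may assume $x>t$, the other case being symmetric. Then $E_Q(t)>0$ and $E_Q(x)=E_P(x)<0$, so $t<t'<x$. The equation $E_Q(t')=0$ and the bounds on $\Phi$ give
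$$(1-\theta)(x-t')\leq t'+R\leq2R-(x-t').$$
Hence $x-t'\leq2R/(2-\theta)$. With \eqref{eq:theta} we conclude that
\[d(x,t')\leq x-t'<\min(x-t,\,2\pi-2R)\leq d(x,t).\qedhere\]
\end{proof}

\section*{Appendix: A topology toolkit}

We collect here the classical results used above.

\smallskip
$(P_1)$ Every continuous map from a closed Euclidean ball to itself has a fixed point (Brouwer). Consequently, if $g:\{|w|\leq s\}\to\RR^n$ is continuous and $w\cdot g(w)>0$ for $|w|=s$, then $g$ has a zero. Otherwise the map $-s\,g/|g|$ would have no fixed point.

\smallskip
$(P_2)$ Let $A$ be a closed subset of a metric space $Z$, and let $D$ be homeomorphic to a closed Euclidean ball, possibly a point. Every continuous map $A\to D$ extends continuously to $Z$ (Tietze). In particular, if $D\subset Z$, there is a retraction of $Z$ onto $D$.

\smallskip
$(P_3)$ For every semialgebraic set $X\subset S^n$, there is a homeomorphism from a finite simplicial complex to $S^n$ under which $X$ is a union of open simplices \citep[Theorem 9.2.1]{BCR}.

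\smallskip
$(P_4)$ The following facts about subsets of $S^n$ are in \citet[Chapters III, IV and VII]{HW}. A countable union of closed sets of dimension at most $q$ has dimension at most $q$. A set of dimension at most $n-1$ has empty interior. If $T$ is open and connected and $\dim K\leq n-2$, then $T\setminus K$ is connected. A set of $(n-1)$-dimensional Hausdorff measure zero has dimension at most $n-2$.

\end{document}
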